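# A Short Proof of the Uniform Rates in Functional Singular Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

For pairs of random curves that are observed sparsely and with noise, Yang, Müller and Stadtmüller (2011) estimate the singular values and singular functions of the cross-covariance operator by local linear smoothing. Their main theorem gives the rate $O_p(1/(\sqrt n h_1h_2))$, in the supremum norm for the functions. We give a short proof that starts from the data and quotes no smoothing or perturbation theorem. One least squares inequality controls all the smoothers. A compactness inequality of F. Riesz then bounds the error of the singular functions directly in the supremum norm.

The bandwidth conditions are the original ones. We make explicit three regularity conditions that the original statement leaves unspecified: a finite second moment for the number of measurement pairs per subject, coverage of the time square by these pairs, and decay and support conditions on the kernels. Singular functions are treated for positive singular values, which may be tied.

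*Key words and phrases:* compact operator, cross-covariance, functional correlation, local linear smoothing, longitudinal data, singular value decomposition, uniform convergence

## 1. Introduction

When two variables are followed over time on the same subjects, their dependency can be summarized by the leading singular values and singular functions of the cross-covariance operator. Yang *et al.* (2011), hereafter YMS, developed this approach for longitudinal studies with a few noisy measurements per subject. Their central result, Theorem 2, gives a rate of convergence for the estimated singular values and a uniform rate for the estimated singular functions. We follow the numbering of their manuscript of June 2010.

The proof in YMS imports its two main steps from Yao *et al.* (2005a,b). One is the uniform convergence of the smoothed surface, obtained by solving the local least squares problem explicitly and analyzing the kernel averages in the solution. The other is an $L_2$ perturbation bound based on resolvents. YMS apply this bound to the two symmetric kernels formed by composing the cross-covariance with its adjoint, and then lift the result to the supremum norm.

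Among later contributions, Li and Hsing (2010) obtain sharper rates for principal components, under stronger moment conditions and by a longer argument. Mostafaiy *et al.* (2017) give $L_2$ rates for singular functions computed from a different estimator. The shortest treatment of the perturbation step that we know in this literature is Proposition 1 of Holzmann and Wilk (2026), for simple eigenvalues of symmetric kernels. It uses the $\sin\theta$ theorem (Bosq, 2000, Lemma 4.3) in place of resolvents. With this improvement, the route to the singular functions still has four stages: a uniform rate for the surface, a passage to symmetric kernels, an $L_2$ bound through spectral gaps, and a lifting to the supremum norm.

The proof given here has two stages.

1. We test the normal equations of the smoother against its own error. This bounds the rows and columns of the error surface in $L_2$, which is all that is needed. The equations are never solved and no density is expanded. The same lemma covers the means, the covariance surfaces, the boundary and the effect of estimated centering.
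2. We insert the estimated singular functions into the population equations. The residual is uniformly small, and by compactness an approximate solution is uniformly close to an exact one. This takes the place of the last three stages above and applies to tied singular values without change.

The tools are classical. Fourier inversion as a means of bounding kernel averages goes back to Parzen (1962), and was used by Bierens (1983) and Yao *et al.* (2005a). Lower bounds on the local design matrix are standard (Tsybakov, 2009, Section 1.6). The row norm appears in equation (4) of Holzmann and Wilk (2026). The inequality for singular values is that of Weyl (1912), and the compactness inequality comes from the closed range theorem of Riesz (1918). Approximation of eigenfunctions directly in the space of continuous functions is familiar from Atkinson (1967) and von Luxburg *et al.* (2008). Our contribution is the short route that these tools provide when combined. We prove each of these inequalities where it is used.

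Section 2 fixes notation and Section 3 describes the data and estimators. The results are stated in Section 4 and discussed in Section 5. The assumptions and all proofs are in the Appendix.

## 2. Singular Values and Singular Pairs

After an affine change of time, the domain is $\mathcal T=[0,1]$, so that $\|f\|_2\le\|f\|_\infty$. Let $X$ and $Y$ be square integrable processes on $\mathcal T$ with means $\mu_X,\mu_Y$, covariances $C_{XX},C_{YY}$ and continuous cross-covariance $C(s,t)=\operatorname{cov}(X(s),Y(t))$.

A continuous kernel $F$ and its operator, $(Fg)(s)=\int F(s,t)g(t)\,dt$, are denoted by the same letter, and $F^*$ is the adjoint. We measure a kernel by the largest $L_2$ norm of its rows and columns,
$$\|F\|_*=\max\Big\{\sup_s\|F(s,\cdot)\|_2,\ \sup_t\|F(\cdot,t)\|_2\Big\}.$$
For $g\in L_2(\mathcal T)$, the functions $Fg$ and $F^*g$ are continuous, and the Cauchy–Schwarz inequality gives
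$$\|Fg\|_\infty\le\|F\|_*\|g\|_2,\qquad \|F^*g\|_\infty\le\|F\|_*\|g\|_2. \tag{1}$$

The singular value decomposition (Schmidt, 1907; Kato, 1995, Chapter V) provides numbers $\sigma_1\ge\sigma_2\ge\dots\ge0$ and orthonormal sequences $(\phi_k)$ and $(\psi_k)$ such that
$$Cg=\sum_k\sigma_k\langle g,\psi_k\rangle\phi_k,\qquad g\in L_2(\mathcal T). \tag{2}$$
As in equations (10) and (12) of YMS, $\phi_k$ belongs to $X$ and $\psi_k$ to $Y$.

On pairs $w=(f,g)$ of continuous functions, with $\|w\|_\infty=\max(\|f\|_\infty,\|g\|_\infty)$, define
$$B(f,g)=(Cg,\,C^*f).$$
This operator is compact by the Arzelà–Ascoli theorem. A *singular pair* for $\sigma>0$ is a solution of $Bw=\sigma w$ whose two components have unit $L_2$ norm. By (1), it satisfies
$$\|w\|_\infty\le\|C\|_*/\sigma. \tag{3}$$
If $\sigma_k>0$ is simple, its only singular pairs are $\pm(\phi_k,\psi_k)$.

## 3. Data and Estimators

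### 3.1 Sparse observations

We observe $n$ independent and identically distributed subjects. Subject $i$ supplies the measurements
$$U_{il}=X_i(S_{il})+\varepsilon_{il},\quad 1\le l\le L_i,\qquad V_{ij}=Y_i(T_{ij})+\epsilon_{ij},\quad 1\le j\le R_i,$$
together with their times. We omit the index $i$ for a generic subject.

The pair of counts $(L,R)$, the collection of times, the pair of curves and the collection of errors are mutually independent. The counts are positive. The $S_l$ are i.i.d. with density $f_X$ and the $T_j$ are i.i.d. with density $f_Y$, and these two sequences may depend on each other. The errors are independent, centered and identically distributed within each series, with variances $\sigma_X^2$ and $\sigma_Y^2$. We write $U_l^c=U_l-\mu_X(S_l)$ and $V_j^c=V_j-\mu_Y(T_j)$.

### 3.2 Singular values and singular functions

Consider responses recorded at locations $Z\in\mathcal T^d$, where $d=1$ or $2$. Let $K=K_d$ be a kernel and $H$ a diagonal matrix of bandwidths. The local linear smoother at $x$ fits an affine function to the pooled responses by least squares with weights $K(H^{-1}(Z-x))$, and returns its value at $x$.

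Smoothing the $U_{il}$ and the $V_{ij}$ with bandwidths $b_X$ and $b_Y$ gives $\hat\mu_X$ and $\hat\mu_Y$. Smoothing all the products
$$\{U_{il}-\hat\mu_X(S_{il})\}\{V_{ij}-\hat\mu_Y(T_{ij})\}, \tag{4}$$
located at $(S_{il},T_{ij})$, with bandwidths $h_1,h_2$ gives $\hat C$. We define $\hat\sigma_k,\hat\phi_k,\hat\psi_k$ and $\hat B$ from $\hat C$ as in Section 2.

YMS compute these estimates from the eigenequations of the compound kernels
$$\hat A_{XY}(s,t)=\langle\hat C(s,\cdot),\hat C(t,\cdot)\rangle,\qquad \hat A_{YX}(s,t)=\langle\hat C(\cdot,s),\hat C(\cdot,t)\rangle. \tag{5}$$
These are the kernels of $\hat C\hat C^*$ and $\hat C^*\hat C$. The two definitions therefore agree once the eigenfunctions are paired by $\hat C\hat\psi_k=\hat\sigma_k\hat\phi_k$. The population versions of (5) are denoted by $A_{XY}$ and $A_{YX}$.

### 3.3 Functional correlation

The functional correlation of YMS is
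$$\rho_1=\frac{\sigma_1}{\{\langle\phi_1,C_{XX}\phi_1\rangle\langle\psi_1,C_{YY}\psi_1\rangle\}^{1/2}}, \tag{6}$$
and $\hat\rho_1$ is its plug-in estimate. Here $\hat C_{XX}$ smooths the products $\{U_{il}-\hat\mu_X(S_{il})\}\{U_{ij}-\hat\mu_X(S_{ij})\}$, $l\ne j$, with bandwidth $h_X$ in both directions. The estimate $\hat C_{YY}$ is defined likewise with bandwidth $h_Y$.

## 4. Rates of Convergence

Put $r_n=1/(\sqrt n h_1h_2)$. Conditions (C1)–(C6) are listed in the Appendix and compared there with those of YMS. In particular, (C2) asks that the pairs of times cover $\mathcal T^2$, (C3) that $E(L^2R^2)<\infty$, and (C4) that the kernels decay and have mass in every orthant. The probabilistic content of the first two theorems lies in the following bound.

**Proposition.** *Under* (C1)–(C5), *with probability tending to one $\hat C$ is well defined and continuous on $\mathcal T^2$, and $\|\hat C-C\|_*=O_p(r_n)$, where $r_n\to0$.*

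The theorems carry the same numbers as in YMS. The first is a by-product and is not used afterwards.

**Theorem 1.** *Under* (C1)–(C5), *both $\|\hat A_{XY}-A_{XY}\|_\infty$ and $\|\hat A_{YX}-A_{YX}\|_\infty$ are $O_p(r_n)$.*

The second is the main result.

**Theorem 2.** *Under* (C1)–(C5),
$$\sup_{k\ge1}|\hat\sigma_k-\sigma_k|=O_p(r_n). \tag{7}$$
*For each fixed $k$ with $\sigma_k>0$,*
$$\min_{(\phi,\psi)}\ \max\big\{\|\hat\phi_k-\phi\|_\infty,\ \|\hat\psi_k-\psi\|_\infty\big\}=O_p(r_n), \tag{8}$$
*where the minimum runs over the singular pairs of $C$ for $\sigma_k$. In particular, if $\sigma_k$ is also simple, then for a suitable choice of the common sign of $(\hat\phi_k,\hat\psi_k)$,*
$$\sup_{s\in\mathcal T}|\hat\phi_k(s)-\phi_k(s)|=O_p(r_n),\qquad \sup_{t\in\mathcal T}|\hat\psi_k(t)-\psi_k(t)|=O_p(r_n).$$

The last display is (30)–(31) of YMS. Positivity, simplicity and the choice of sign are implicit there, since otherwise $C$ does not determine $\phi_k$ and $\psi_k$. The rate for the functional correlation follows.

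**Theorem 3.** *Under* (C1)–(C6), *if $\sigma_1>\sigma_2$, then*
$$|\hat\rho_1-\rho_1|=O_p\Big(r_n+\frac1{\sqrt n h_X^2}+\frac1{\sqrt n h_Y^2}\Big).$$

## 5. Concluding Remarks

The argument uses neither the differentiability of the densities in condition (A1.2) of YMS nor their condition (A5). It also needs no joint density for $(S_l,T_j)$, so it covers studies in which both variables are measured at the same visits. If the pairs of times do have uniformly bounded densities, the function $D$ in (10) below is bounded. The same proof then gives the uniform rate $\|\hat C-C\|_\infty=O_p(r_n)$ of Yao *et al.* (2005b).

The compactness argument does not show how the constant in (8) depends on the spectrum, whereas the bound of Holzmann and Wilk (2026) is explicit. This is immaterial for fixed $k$. We make no claim that $r_n$ is optimal. The prediction of individual singular components under Gaussian assumptions, Theorem 4 of YMS, is not treated here.

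## Appendix

### Assumptions

**(C1)** The functions $\mu_X,\mu_Y$ and $C$ are twice continuously differentiable, $C_{XX}$ and $C_{YY}$ are continuous, and $U_1^c$ and $V_1^c$ have finite fourth moments.

**(C2)** The densities $f_X,f_Y$ are bounded away from zero and infinity. For some $c_0>0$ and every Borel set $\Gamma\subset\mathcal T^2$, the expected number of a subject's pairs $(S_l,T_j)$ in $\Gamma$ is at least $c_0|\Gamma|$.

**(C3)** $E(L^2R^2)<\infty$.

**(C4)** For $d=1,2$, the kernel $K_d$ is a continuous probability density with positive mass in each orthant of $\mathbb R^d$. Its product with any polynomial of degree at most four is integrable and has an integrable Fourier transform.

**(C5)** For $b=b_X,b_Y$, we have $nb^4\to\infty$ and $nb^6=O(1)$. Also $h_1/h_2\to1$, $nh_1^6\to\infty$ and $nh_1^8=O(1)$.

The last condition is used only for Theorem 3.

**(C6)** The functions $C_{XX},C_{YY}$ are twice continuously differentiable. Each of $L$ and $R$ has a finite fourth moment and exceeds one with positive probability. For $h=h_X,h_Y$, we have $nh^6\to\infty$ and $nh^8=O(1)$.

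The bandwidth conditions are (A2.1)–(A2.3) of YMS. Condition (C1) consists of their standing smoothness assumption and their (A4), in which we read $X$ and $Y$ as generic measurements. The first part of (C2) follows from their (A1.2). YMS also presuppose basic regularity conditions that they do not list. We have made three of these explicit.

*Kernels.* For compactly supported kernels, the setting of Yao *et al.* (2005a,b), the second sentence of (C4) is equivalent to (A3) of YMS, that the kernel itself has an integrable Fourier transform. Indeed, on the support of the kernel a polynomial agrees with a smooth compactly supported function, so the transform of the product is a convolution of two integrable functions. Gaussian kernels also satisfy (C4). Without mass in each orthant, the smoother is undefined at an endpoint or corner.

*Coverage.* The second part of (C2) is automatic if the two sequences of times are independent. It is also automatic for shared visits, where $L=R$ and $S_l=T_l$, provided that $P(L>1)>0$ as YMS assume. Its role is to exclude couplings that leave part of $\mathcal T^2$ short of data.

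*Counts.* Condition (C3) and the moment conditions in (C6) hold, for example, for bounded or Poisson counts. They give a finite variance to sums over the pairs of one subject, which the Fourier argument behind the original proof also requires. Jiang and Wang (2010, condition A.5) state conditions of this kind explicitly. We do not claim that (C3) is minimal, but the remark after the proofs shows that it cannot simply be deleted.

Below, $c$ denotes a finite nonrandom constant that does not depend on $n$ or $x$ and may change from line to line.

### Two lemmas

Suppose that subject $i$ contributes $N_i$ records, each with a location $Z\in\mathcal T^d$. A record will be a measurement or a pair of measurements. For a function $F$ of a record, write
$$P_nF=\frac1n\sum_{i=1}^n\sum_{j=1}^{N_i}F_{ij},\qquad PF=E\sum_{j=1}^{N_1}F_{1j}.$$
For $x\in\mathcal T^d$, put $u=H^{-1}(Z-x)$.

**Lemma 1.** *If $g$ is continuous and integrable with integrable Fourier transform, and $E(\sum_j|F_{1j}|)^2<\infty$, then*
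$$E\sup_x\big|(P_n-P)\{g(u)F\}\big|\le c/\sqrt n,$$
*where $c$ does not depend on $H$.*

*Proof.* By Fourier inversion, $g(u)=\int e^{\mathrm i\tau^{\mathrm T}u}\kappa(\tau)\,d\tau$ with $\kappa$ integrable. The point $x$ enters the integrand only through a factor of modulus one, so
$$\sup_x\big|(P_n-P)\{g(u)F\}\big|\le\int\big|(P_n-P)\{e^{\mathrm i\tau^{\mathrm T}H^{-1}Z}F\}\big|\,|\kappa(\tau)|\,d\tau.$$
For each $\tau$, the centered average on the right has second moment at most $n^{-1}E(\sum_j|F_{1j}|)^2$, because the subjects are independent. Take expectations. ∎

Now let each record carry a response $W$ and an envelope $G\ge\max(1,|W|)$, and assume the following.

(a) $E(\sum_jG_{1j})^2<\infty$.

(b) Given all counts and times, each $G$ has mean at most $c$ and each $W$ has mean $m(Z)$, where $m$ is twice continuously differentiable on $\mathcal T^d$.

(c) The measure $\Gamma\mapsto P\mathbf 1\{Z\in\Gamma\}$ dominates a positive multiple of Lebesgue measure on $\mathcal T^d$, and its one-dimensional marginals have bounded densities.

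When $d=1$, the symbol $\|\cdot\|_*$ stands for the supremum norm.

**Lemma 2.** *Assume* (a)–(c) *and* (C4). *Let $\hat m$ be the local linear smoother of responses $\hat W$ that satisfy $(\hat W-W)^2\le\eta_n^2G$ for every record, where $\hat W$ and $\eta_n\ge0$ may depend on the whole sample. Suppose that the largest bandwidth $h$ and $r=1/(\sqrt n\det H)$ tend to zero. Then with probability tending to one $\hat m$ is well defined and continuous, and*
$$\|\hat m-m\|_*\le O_p(1)\,(r+h^2+\eta_n).$$

*Proof.* Put $v=(1,u^{\mathrm T})^{\mathrm T}$ and $K_x=K(u)/\det H$. By Lemma 1, each of the averages
$$M_x=P_n(K_xvv^{\mathrm T}),\qquad e_x=P_n[K_xv\{W-m(Z)\}],\qquad q_x=P_n(K_x|v|^4G)$$
is within $O_p(r)$ of its expectation, uniformly in $x$. By (b), $Ee_x=0$ and $Eq_x\le cD(x)$, where $D(x)=P(K_x|v|^4)$.

In each orthant fix a cube $Q$, with a vertex at the origin, on which $K$ has positive mass. The matrix $\int_QK(u)vv^{\mathrm T}du$ is positive definite, since a nonzero affine function vanishes only on a null set. Once $h$ is small, for every $x$ one of these finitely many cubes satisfies $x+HQ\subset\mathcal T^d$. Hence (c) gives $EM_x\succeq2\lambda I$ for a fixed $\lambda>0$. With probability tending to one, therefore, $M_x\succeq\lambda I$ for all $x$. On this event the fit is unique and continuous in $x$.

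Let $\ell$ be the first order Taylor polynomial of $m$ at $x$, and write the fitted affine function as $\ell+p$ with $p=\theta^{\mathrm T}v$. The first coordinate of $\theta$ is $\hat m(x)-m(x)$. Set $\Delta=\hat W-W+m(Z)-\ell(Z)$. By Taylor's theorem, $\Delta^2\le c(\eta_n^2+h^4)|v|^4G$. The least squares residual $\hat W-\ell-p$ is orthogonal to $p$, that is,
$$P_n(K_xp^2)=\theta^{\mathrm T}e_x+P_n(K_xp\Delta).$$
Since $2p\Delta\le p^2+\Delta^2$, it follows that
$$\lambda|\theta|^2\le P_n(K_xp^2)\le2|\theta||e_x|+c(\eta_n^2+h^4)q_x. \tag{9}$$
Using $2|\theta||e_x|\le\lambda|\theta|^2/2+2|e_x|^2/\lambda$, we obtain
$$\{\hat m(x)-m(x)\}^2\le|\theta|^2\le O_p(1)\big[r^2+(\eta_n^2+h^4)\{1+D(x)\}\big], \tag{10}$$
where the factor $O_p(1)$ does not depend on $x$.

If $d=1$, the bounded density in (c) gives $D(x)\le c\int K(u)|v|^4du<\infty$. If $d=2$, the same bound holds for $\int D(s,t)\,dt$: integrate first over $t$, and then over the first coordinate of $Z$, which has a bounded density. It holds likewise for $\int D(s,t)\,ds$. The assertion now follows from (10). ∎

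### Proofs of the results

*Proof of the Proposition.* First apply Lemma 2 with $Z=S_l$, $\hat W=W=U_l$, $G=1+U_l^2$ and $\eta_n=0$, and likewise for $Y$. Conditions (a)–(c) follow from (C1)–(C3). For (a), note that given the counts each $G$ has a bounded second moment, so that $E(\sum_jG_{1j})^2\le cEN_1^2$. By (C5), $1/(\sqrt nb)+b^2=O(n^{-1/4})$ for $b=b_X,b_Y$. Hence
$$\gamma_n:=\max\{\|\hat\mu_X-\mu_X\|_\infty,\ \|\hat\mu_Y-\mu_Y\|_\infty\}=O_p(n^{-1/4}).$$

Next take as records the $LR$ pairs of a subject, with
$$Z=(S_l,T_j),\qquad W=U_l^cV_j^c,\qquad G=1+(U_l^c)^2+(V_j^c)^2.$$
Condition (a) holds as before, and (c) follows from (C2). Given the counts and times, $W$ has mean $C(S_l,T_j)$ and $G$ has the bounded mean $1+C_{XX}(S_l,S_l)+\sigma_X^2+C_{YY}(T_j,T_j)+\sigma_Y^2$. This is (b).

For the product $\hat W$ in (4),
$$(\hat W-W)^2\le\big(\gamma_n^2+\gamma_n|U_l^c|+\gamma_n|V_j^c|\big)^2\le(\gamma_n^4+2\gamma_n^2)\,G,$$
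so we may take $\eta_n=O_p(n^{-1/4})$. Finally, (C5) gives $r_n\to0$ and $h^2=O(n^{-1/4})$ for $h=\max(h_1,h_2)$, and therefore $n^{-1/4}=O(r_n)$. All three terms in Lemma 2 are thus $O_p(r_n)$. ∎

From now on, $\delta=\|\hat C-C\|_*$.

*Proof of Theorem 1.* By (5) and the Cauchy–Schwarz inequality, both errors are at most $\delta(2\|C\|_*+\delta)=O_p(r_n)$. ∎

*Proof of Theorem 2.* Choose $g$ of unit $L_2$ norm in the span of $\hat\psi_1,\dots,\hat\psi_k$ and orthogonal to $\psi_1,\dots,\psi_{k-1}$. By (1) and (2),
$$\hat\sigma_k\le\|\hat Cg\|_2\le\|Cg\|_2+\delta\le\sigma_k+\delta.$$
Exchanging $C$ and $\hat C$ gives $|\hat\sigma_k-\sigma_k|\le\delta$ for every $k$, which proves (7).

Fix $\sigma=\sigma_k>0$ and let $\mathcal N$ be the null space of $\sigma-B$. With distances taken in the supremum norm, every pair $w$ of continuous functions satisfies
$$\operatorname{dist}(w,\mathcal N)\le c\,\|(\sigma-B)w\|_\infty. \tag{11}$$
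Otherwise, after rescaling and subtracting elements of $\mathcal N$, there would be a bounded sequence with $\operatorname{dist}(w_j,\mathcal N)=1$ and $\sigma w_j-Bw_j\to0$. By compactness, $Bw_j$ converges along a subsequence, and hence so does $w_j$. The limit lies in $\mathcal N$, a contradiction.

Suppose that $\delta\le\sigma/2$, which has probability tending to one. Then $\hat\sigma_k\ge\sigma/2$, and (3) applied to $\hat C$ shows that $\hat w=(\hat\phi_k,\hat\psi_k)$ has $\|\hat w\|_\infty\le c$. By (1),
$$\|(\sigma-B)\hat w\|_\infty=\|(\sigma-\hat\sigma_k)\hat w+(\hat B-B)\hat w\|_\infty\le\delta\|\hat w\|_\infty+\delta\le c\delta.$$
By (11), some $(f,g)\in\mathcal N$ lies within $c\delta$ of $\hat w$.

It remains to normalize this pair. Since
$$\sigma\|f\|_2^2=\langle f,Cg\rangle=\langle C^*f,g\rangle=\sigma\|g\|_2^2,$$
we have $(f,g)=\alpha w$ for a singular pair $w$, where $\alpha=\|f\|_2$. Moreover $|\alpha-1|\le\|f-\hat\phi_k\|_2\le c\delta$. By (3),
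$$\|\hat w-w\|_\infty\le\|\hat w-\alpha w\|_\infty+|\alpha-1|\,\|w\|_\infty\le c\delta=O_p(r_n),$$
which proves (8). ∎

*Proof of Theorem 3.* Apply the second part of the proof of the Proposition to the $L(L-1)$ pairs $(U_l,U_j)$ with $l\ne j$. Their locations have density $f_X(s)f_X(t)$, and $U_l^cU_j^c$ has conditional mean $C_{XX}(S_l,S_j)$. Condition (C6) supplies the remaining hypotheses, so $\|\hat C_{XX}-C_{XX}\|_*=O_p(1/(\sqrt nh_X^2))$. With the sign chosen as in Theorem 2, which does not affect $\hat\rho_1$,
$$|\langle\hat\phi_1,\hat C_{XX}\hat\phi_1\rangle-\langle\phi_1,C_{XX}\phi_1\rangle|\le\|\hat C_{XX}-C_{XX}\|_*+2\|C_{XX}\|_*\|\hat\phi_1-\phi_1\|_2=O_p\Big(r_n+\frac1{\sqrt nh_X^2}\Big).$$
The same argument applies to $Y$. Since $\sigma_1=\operatorname{cov}(\langle\phi_1,X\rangle,\langle\psi_1,Y\rangle)>0$, both variances in the denominator of (6) are positive. Thus (6) is a Lipschitz function of its three arguments near their true values, and the result follows with (7). ∎

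**Remark.** With unrestricted counts, $\hat\sigma_1$ need not be consistent, even under (A1.1)–(A4) of YMS. Let $X(t)=Y(t)=\xi$, where $\xi$ and the errors are standard normal and all times are independent and uniform. Then $\sigma_1=1$. Let $L=R$ take the value $a_m$ with probability $2^{-m}$, where $1<a_1<a_2<\cdots$.

For $n=2^m$, consider the event that one subject has count $a_m$ and all others have smaller counts. Its probability is $(1-2/n)^{n-1}\to e^{-2}$. Fix a large $m$, hence the bandwidths, and fix $a_1,\dots,a_{m-1}$. Condition on this event and let $a_m\to\infty$. By the law of large numbers, $\hat\mu_X$ and $\hat\mu_Y$ tend in probability to the value of $\xi$ for the dominant subject, and $\hat C$ tends to zero. The convergence is uniform because the kernel weights are equicontinuous at fixed bandwidths. The $a_m$ can therefore be chosen successively so that $\hat\sigma_1\le1/2$ with conditional probability at least $1/2$ for all large $m$.
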